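\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\Ren}{\mathcal R}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\CLOI}{C_{\mathsf{LOI}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mm}{\,\|\,}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sF}{\mathsf F}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\bk}{\bar\kappa}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Burn-In of Langevin Monte Carlo under Lata\l{}a--Oleszkiewicz Inequalities: A Transition at Order $3/2$}
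\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lata\l{}a--Oleszkiewicz inequalities of order $\alpha\in[1,2]$ range from the Poincar\'e inequality to the log-Sobolev inequality. For every $\alpha<2$, the known guarantees for Langevin Monte Carlo (LMC) multiply the cost of accuracy by a power of the initial R\'enyi divergence $R_0$. We determine the true cost of initialization. For Lipschitz gradients, condition number $\kappa$ and $R_0\le d$, LMC with decreasing steps reaches R\'enyi error $\eps$ in $\widetilde O(\kappa^{3/2}\sqrt d\,(R_0^{3/\alpha-2}+\eps^{-1/2}))$ iterations. Burn-in is thus additive, and it costs only logarithmic factors once $\alpha\ge3/2$. We prove a matching lower bound for $\kappa$ up to nearly $d$. Its burn-in term holds even against step sizes chosen adaptively with full knowledge of the target. Constant steps are polynomially slower whenever $1<\alpha<2$. The upper bound extends to H\"older gradients, and it improves the main theorem of Chewi, Erdogdu, Li, Shen and Zhang for every order and every H\"older exponent.
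\end{abstract}

\section{Introduction}

A standard way to sample from a density $\pi\propto\exp(-V)$ on $\R^d$ is to simulate the Langevin diffusion
\begin{equation}\label{eq:langevin}
\D X_t=-\nabla V(X_t)\,\D t+\sqrt2\,\D B_t\,.
\end{equation}
Its Euler--Maruyama discretization is Langevin Monte Carlo (LMC). Functional inequalities for $\pi$ govern how quickly the diffusion forgets its initial law, with no need for convexity. We ask how many \emph{iterations} LMC needs to do the same.

\paragraph{LMC under functional inequalities.}
Vempala and Wibisono~\cite{VW19} analyzed LMC under a log-Sobolev inequality, and Erdogdu and Hosseinzadeh~\cite{EH21} related its rate to the tail growth and smoothness of $V$. Our starting point is the main theorem of Chewi, Erdogdu, Li, Shen and Zhang~\cite[Theorem 7]{CELSZ}. It assumes a Lata\l{}a--Oleszkiewicz inequality (LOI) of order $\alpha$ and an $s$-H\"older gradient. From initial R\'enyi divergence $R_0$, and under mild moment conditions, it reaches error $\eps$ in $q$-R\'enyi divergence after
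\begin{equation}\label{eq:old}
\widetilde O\bigl(q^{1+2/s}\,\kappa^{1+1/s}\,d\,R_0^{(2/\alpha-1)(1+1/s)}\,\eps^{-1/s}\bigr)
\end{equation}
iterations, where $\kappa$ is the condition number defined in Section~\ref{scn:results}. A Gaussian start typically has $R_0=\widetilde O(d)$, so initialization accounts for much of the dimension dependence. Those authors left the sharpness of their bounds open. Mousavi-Hosseini et al.~\cite{MFHBE} extended the approach to weak Poincar\'e inequalities and gave lower bounds in terms of tail growth.

\paragraph{Sharper discretization estimates.}
Pedrotti and Whalley~\cite{PW26} showed that the local errors of LMC cancel along the stationary diffusion, by splitting them into telescoping and martingale terms. For strongly log-concave targets with Lipschitz gradient, this gives a $\sqrt d$ mixing time in Wasserstein distance. Xin and Zhang~\cite{XZ26} obtained related bounds for composite strongly convex potentials. We use the cancellation identified in~\cite{PW26}, but we need it for exponential moments and without convexity.

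\paragraph{Other algorithms.}
Proximal samplers have better guarantees under functional inequalities~\cite{CCSW,FYC23}. In particular, Guo et al.~\cite{Guo26} reach small total variation error under a Poincar\'e inequality with $\kappa R_0$ gradient queries, up to subpolynomial factors. Our results concern the complexity of LMC itself. We do not claim a new record over all algorithms.

\subsection{Contributions}

\paragraph{An additive burn-in.}
Theorem~\ref{thm:main} improves~\eqref{eq:old} for all $\alpha$ and $s$, and it separates the cost of $R_0$ from that of $\eps$. For $s=1$, $\kappa=O(1)$ and $R_0=\widetilde O(d)$, the rate $d^{4/\alpha-1}/\eps$ becomes
\[
d^{3/\alpha-3/2}+\sqrt{d/\eps}\,.
\]
An LOI of order $3/2$ therefore serves LMC as well as a log-Sobolev inequality, although it gives the diffusion a convergence time of order $d^{1/3}$ rather than $\log d$.

\paragraph{A lower bound for all step size rules.}
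Theorem~\ref{thm:lower} shows that the exponent $3/\alpha-2$ is exact, and hence so is the threshold $3/2$. A single radial target defeats every step size rule, including rules that depend on the trajectory and take arbitrarily long steps.

\paragraph{The price of a constant step size.}
We also find the optimal complexity with a constant step. In the regime above it is $d^{2/\alpha-1/2}/\sqrt\eps$, so no analysis of constant-step LMC can give our rate.

\subsection{Notation and organization}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(\pi)$ norm. The R\'enyi divergence is $\Ren_q(\mu\mm\pi)=\frac q{q-1}\ln\|\D\mu/\D\pi\|_q$, which is non-decreasing in $q\in(1,\infty]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending at most on $s$. The notation $\widetilde O$ also hides powers of logarithms of the parameters. Throughout,
\[
\theta\coloneqq 2/\alpha-1\in[0,1]\,.
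\]
Section~\ref{scn:cts} recalls the continuous-time theory. Sections~\ref{scn:results} and~\ref{scn:appl} give the results and applications. Section~\ref{scn:overview} explains the ideas, and Section~\ref{scn:proofs} contains the proofs. Three lemmas on Gaussian measures are in the appendix.

\section{Functional inequalities and continuous-time convergence}\label{scn:cts}

The measure $\pi$ satisfies an LOI of order $\alpha\in[1,2]$ with constant $\CLOI$~\cite{LO00} if
\begin{equation}\label{eq:lo}\tag{\textsf{LOI}}
\|f\|_2^2-\|f\|_p^2\le\CLOI\,(2-p)^{1-\theta}\,\E_\pi|\nabla f|^2
\qquad\text{for all $p\in(1,2)$ and smooth $f$.}
\end{equation}
Letting $p\searrow1$ gives a Poincar\'e inequality with constant $\CLOI$. Let $(P_t)_{t\ge0}$ be the semigroup of~\eqref{eq:langevin}.

\begin{theorem}[{\cite[Theorem 2]{CELSZ}}]
Assume~\eqref{eq:lo}. Let $q\ge2$ and $R(t)=\Ren_q(\nu P_t\mm\pi)$. Then
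\[
R'(t)\le-\frac{\min\{R(t),R(t)^{1-\theta}\}}{68\,q\,\CLOI}\,.
\]
\end{theorem}

By Gr\"onwall's inequality, if $\Ren_q(\nu\mm\pi)\le A$, then
\begin{equation}\label{eq:decay}
\Ren_q(\nu P_T\mm\pi)\le A\exp\Bigl(-\frac{T}{68\,q\,\CLOI\max\{1,A\}^\theta}\Bigr)\,.
\end{equation}

\section{Main results on Langevin Monte Carlo}\label{scn:results}

Given step sizes $h_k>0$ and independent standard Gaussian vectors $\xi_k$, the algorithm is
\begin{equation}\label{eq:lmc}\tag{\textsf{LMC}}
x_{k+1}=x_k-h_k\nabla V(x_k)+\sqrt{2h_k}\,\xi_k\,.
\end{equation}
Let $\mu_k$ be the law of $x_k$. For some $s\in(0,1]$ we assume
\begin{equation}\label{eq:holder}\tag{$s$\textsf{-H\"older}}
|\nabla V(x)-\nabla V(y)|\le L\,|x-y|^s\qquad\text{for all }x,y\in\R^d\,.
\end{equation}
The condition number is the scale-invariant quantity $\kappa\coloneqq\CLOI L^{2/(1+s)}$.

\subsection{Gradient H\"older case}

\begin{theorem}\label{thm:main}
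Assume~\eqref{eq:lo} and~\eqref{eq:holder}. Let $q\ge2$, $0<\eps\le1\le R_0$, and $\Ren_{2q-1}(\mu_0\mm\pi)\le R_0$. With the deterministic, non-increasing step sizes~\eqref{eq:schedule}, LMC satisfies $\Ren_q(\mu_N\mm\pi)\le\eps$ after
\[
N=\widetilde O\Bigl(q^{1+1/s}\,\Bigl[\kappa^{1+\frac1{2s}}\,d^{\frac s{1+s}}\,\bigl(R_0^{\theta-\frac{1-\theta}{2s}}+\eps^{-\frac1{2s}}\bigr)+\kappa R_0^\theta\Bigr]\Bigr)
\]
iterations. With a suitable constant step size, the same holds after
\[
N=\widetilde O\bigl(q^{1+1/s}\,\kappa^{1+\frac1{2s}}\,d^{\frac s{1+s}}\,R_0^\theta\,\eps^{-\frac1{2s}}\bigr)\quad\text{iterations.}
\]
\end{theorem}

Unlike~\cite[Theorem 7]{CELSZ}, the theorem involves no stationary point of $V$, no moment of $\pi$, and no divergence from a modified target.

\subsection{Gradient Lipschitz case}

Lemma~\ref{lem:grad} below gives $\kappa\gtrsim1$. Hence the term $\kappa R_0^\theta$ is dominated when $s=1$ and $R_0\le d$.

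\begin{corollary}\label{cor:smooth}
If moreover $s=1$ and $R_0\le d$, then decreasing steps give
\[
N=\widetilde O\bigl(q^2\kappa^{3/2}\sqrt d\,(R_0^{3/\alpha-2}+\eps^{-1/2})\bigr)\,,
\]
and a constant step gives $N=\widetilde O(q^2\kappa^{3/2}\sqrt{d/\eps}\,R_0^{2/\alpha-1})$.
\end{corollary}

\subsection{Lower bounds}

An \emph{adaptive rule} chooses $h_k\in(0,\infty)$ as a measurable function of $x_0,\dots,x_k$ and of independent auxiliary randomness. It may depend on the target in any way. The number of iterations $N$ is deterministic.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\alpha\in[1,2]$, $d\ge2$, $\eps\in(0,1]$ and $\ell=\ln(d/\eps)$. Suppose that
\[
C\le\kappa\le d/\ell^2\,,\qquad C\ell\le R_0\le d\,.
\]
Then there are two pairs $(\pi,\mu_0)$, each satisfying~\eqref{eq:lo}, \eqref{eq:holder} with $s=1$, $\CLOI L\le\kappa$ and $\Ren_\infty(\mu_0\mm\pi)\le R_0$, for which the following hold.
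\begin{enumerate}
\item \emph{(Burn-in.)} In the first pair, $\mu_0$ is an isotropic Gaussian centered at the minimizer of $V$. Every adaptive rule has
\[
\Ren_2(\mu_N\mm\pi)>\max\{1,cR_0\}\qquad\text{for all }N\le c\,\kappa^{3/2}\sqrt d\,R_0^{3/\alpha-2}\,.
\]
\item \emph{(Accuracy.)} For the second pair, every deterministic schedule with $\Ren_2(\mu_N\mm\pi)\le\eps$ has $N\ge c\,\kappa^{3/2}\sqrt{d/\eps}$.
\item \emph{(Constant steps.)} If $N$ steps of one common size give $\Ren_2(\mu_N\mm\pi)\le\eps$ for both pairs, then $N\ge c\,\kappa^{3/2}\sqrt{d/\eps}\,R_0^{2/\alpha-1}$.
\end{enumerate}
\end{theorem}

In this range and for fixed $q$, both bounds of Corollary~\ref{cor:smooth} are therefore optimal up to logarithms: the first among deterministic schedules, and the second among constant ones. Table~\ref{tab} compares the rates.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
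Source & Steps & General $\alpha$ & $\alpha=1$ & $\alpha=3/2$\\
\hline
\rule{0pt}{1.1em}\cite{CELSZ} & constant & $d^{4/\alpha-1}/\eps$ & $d^3/\eps$ & $d^{5/3}/\eps$\\
\textbf{Corollary~\ref{cor:smooth}} & constant & $d^{2/\alpha-1/2}/\sqrt\eps$ & $d^{3/2}/\sqrt\eps$ & $d^{5/6}/\sqrt\eps$\\
\textbf{Corollary~\ref{cor:smooth}} & decreasing & $d^{3/\alpha-3/2}+\sqrt{d/\eps}$ & $d^{3/2}+\sqrt{d/\eps}$ & $\sqrt{d/\eps}$\\
\hline
\end{tabular}
\caption{Iterations of LMC for $s=1$, $\kappa,q=O(1)$ and $R_0=d$, without logarithmic factors. The last two rows are tight.}\label{tab}
\end{table}

\section{Applications}\label{scn:appl}

\subsection{Error of the Euler--Maruyama scheme}

The upper bound rests on a representation of LMC as a reweighted \emph{stationary} diffusion. It needs no functional inequality, and the weight does not depend on the initial law. Put
\[
G\coloneqq d^{s/(1+s)}\,,\qquad\eta\coloneqq hG\,.
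\]

\begin{theorem}\label{thm:disc}
Assume~\eqref{eq:holder} with $L=1$. There is $c_s\in(0,1]$ with the following property. Let $m\ge2$, $h\le c_sm^{-1/s}$, $N\ge1$ and $T=Nh$. Let $(X_t)$ be the stationary diffusion, with law $\bQ$. Then there is a positive path functional $M$ with
\[
\ln\|M\|_{L^m(\bQ)}\lesssim m\,\{T\eta^{2s}+\eta^{1+s}\ln(eN)\}
\]
such that LMC with constant step $h$, started from any $\mu_0=\rho\pi$, satisfies
\[
\int f\,\D\mu_N=\E_\bQ[\rho(X_0)\,M\,f(X_T)]\qquad\text{for all bounded measurable }f\,.
\]
\end{theorem}

The error per unit time is $(hG)^{2s}$, in place of $(hd)^s$ in~\cite{CELSZ}. In effect, the Brownian displacement $\sqrt{hd}$ of one step is replaced by the drift displacement $hG$.

\subsection{Examples}

In both examples $q$ is fixed. The results of~\cite{LO00}, bounded perturbation and tensorization give $\CLOI=O(1)$, and a product Gaussian start gives $R_0=O(d)$.

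\begin{example}[smooth non-convex product potential]
Let $V(x)=\sum_i\{(1+x_i^2)^{3/4}+2\cos x_i\}$, so that $\alpha=3/2$ and $s=1$. The bound~\eqref{eq:old} is $\widetilde O(d^{5/3}/\eps)$, and ours is $\widetilde O(\sqrt{d/\eps})$.
\end{example}

\begin{example}[weakly smooth product potential]
Let $V(x)=\sum_i|x_i|^{3/2}$, so that $\alpha=3/2$, $s=1/2$ and $L=O(d^{1/4})$. The bound~\eqref{eq:old} is $\widetilde O(d^3/\eps^2)$, and ours is $\widetilde O(d/\eps)$.
\end{example}

\section{Technical overview}\label{scn:overview}

This section is informal, and takes $s=L=1$.

\subsection{Matching the step size to the current divergence}

At divergence $R\ge1$, the diffusion needs time $\kappa R^\theta$ to halve $R$. Over that time we can afford a discretization error of order $R$. Since the error rate is $h^2d$, we may take $h=\sigma/\sqrt d$ with $\sigma^2=R^{1-\theta}/\kappa$. One halving then costs $\kappa^{3/2}\sqrt d\,R^{3/\alpha-2}$ iterations. For $\alpha\ge3/2$, the longer steps fully compensate for the slower diffusion.

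To obtain the rate $h^2d$, we let LMC deviate from the diffusion and repay each local error over many later steps, so that errors cancel before Girsanov's theorem charges for them. This is coupling by change of measure~\cite{ATW06}, used for discretization as in shifted composition~\cite{AC24}. We exhibit the cancellation through the forward--backward decomposition of Lyons and Zheng~\cite{LZ88}. Exponential moments are reduced to second moments by a variational argument in the manner of~\cite{BD98}.

\subsection{A plateau that no step size can cross quickly}

For the lower bound, we build a spherical shell of mass $e^{-\Theta(R)}$ on which the radius of the diffusion drifts inward at speed $\sigma$. This small drift is the difference between an inward gradient and an outward entropic force, both of size $\sqrt d$. An Euler step upsets their balance and pushes outward by about $h^2\sqrt d$. The net progress $h\sigma-h^2\sqrt d$ is at most of order $\sigma^2/\sqrt d$, whatever $h$ is. Cancelling it costs relative entropy $\sigma^3/\sqrt d$ per iteration. The shell therefore keeps too much mass for $R\sqrt d/\sigma^3$ iterations, which matches the upper bound.

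\section{Proofs and further technical details}\label{scn:proofs}

For the upper bounds we rescale $x$ by $L^{1/(1+s)}$ and time by $L^{2/(1+s)}$. We may thus assume $L=1$ and $\CLOI=\kappa$.

\subsection{Proof of Theorem~\ref{thm:disc}}

Let $\bQ$ be the law of the stationary diffusion on $[-h,T]$. The drift is continuous and of linear growth, so the diffusion is non-explosive, unique in law, and reversible. Thus $\hat X_t=X_{-t}$ also solves~\eqref{eq:langevin}, driven by a Brownian motion $\hat B$ for its own filtration. Both $B$ and $\hat B$ are functions of the path.

For $f\in C^2$ and $t_1<t_2$, put $\mathcal I=\sqrt2\int_{t_1}^{t_2}\langle\nabla f(X_t),\D B_t\rangle$ and $\hat{\mathcal I}=\sqrt2\int_{-t_2}^{-t_1}\langle\nabla f(\hat X_t),\D\hat B_t\rangle$. Subtracting and adding It\^o's formulas for $X$ and $\hat X$ gives the Lyons--Zheng identities
\begin{equation}\label{eq:lz}
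f(X_{t_2})-f(X_{t_1})=\frac{\mathcal I-\hat{\mathcal I}}2\,,\qquad
\int_{t_1}^{t_2}(\langle\nabla V,\nabla f\rangle-\Delta f)(X_t)\,\D t=\frac{\mathcal I+\hat{\mathcal I}}2\,.
\end{equation}
Let $b_t(x)=\E\nabla V(x+\sqrt{2t}\,\xi)$, with $\xi$ standard Gaussian. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:smooth}
|b_t-\nabla V|\le(2td)^{s/2}\,,\qquad\|\nabla b_t\|_\HS^2\le d^s(2t)^{s-1}\,,\qquad\|\nabla b_t\|_\op^2\le(2t)^{s-1}\,.
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:young}
z^s\le\eta^{2s}+\eta^{2s-2}z\qquad(z\ge0)\,.
\end{equation}

\subsubsection{Local errors under a change of measure}

In the next two lemmas, $\bP$ is any path measure whose density with respect to $\bQ$ is bounded above and away from zero, and $H=\KL(\bP\mm\bQ)$.

\begin{lemma}\label{lem:grad}
We have $\E_\bP\int_{-h}^T|\nabla V(X_t)|^2\,\D t\le32H+14G^2(T+h)$. If~\eqref{eq:lo} holds, then $14\kappa\ge d/G^2\ge1$.
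\end{lemma}

\begin{proof}
Let $b=b_t$ with $2t=d/G^2$. This is a gradient field, and~\eqref{eq:smooth} gives $|b-\nabla V|\le G$ and $|\operatorname{div}b|\le\sqrt d\,\|\nabla b\|_\HS\le G^2$. Hence
\[
\langle\nabla V,b\rangle-\operatorname{div}b\ge\tfrac12|b|^2-\tfrac32G^2\,.
\]
Put $\Sigma=\int_{-h}^T|b(X_t)|^2\,\D t$. The second identity in~\eqref{eq:lz}, with $\nabla f=b$, gives $\mathcal I+\hat{\mathcal I}\ge\Sigma-3G^2(T+h)$.

Both $\exp(\mathcal I/4-\Sigma/16)$ and $\exp(\hat{\mathcal I}/4-\Sigma/16)$ are stochastic exponentials, with mean at most $1$. By Cauchy--Schwarz, their geometric mean also has mean at most $1$. Therefore $\ln\E_\bQ e^{\Sigma/16}\le\frac38G^2(T+h)$. The Donsker--Varadhan inequality yields $\E_\bP\Sigma\le16H+6G^2(T+h)$. The first claim follows from $|\nabla V|^2\le2|b|^2+2G^2$.

Taking $\bP=\bQ$ gives $\E_\pi|\nabla V|^2\le14G^2$. Integration by parts and the Poincar\'e inequality then give $d=\E_\pi\langle x-\E_\pi x,\nabla V\rangle\le\sqrt{14G^2\kappa d}$.
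\end{proof}

For $t$ in step $k$, meaning $t\in[kh,(k+1)h)$, define $e_t=\nabla V(X_t)-\nabla V(X_{kh})$.

\begin{lemma}\label{lem:decomp}
If $h\le1$, we can write $e_t=S_t+\hat S_t+D_t$ on $[0,T)$, where
\[
\E_\bP|S_t|^2+\E_\bP|\hat S_t|^2\lesssim(hd)^s\,,\qquad
\E_\bP\int_0^T|D_t|^2\,\D t\lesssim T\eta^{2s}+h^{2s}H\,.
\]
Moreover, $\E_\bP\langle S_t,S_{t'}\rangle=\E_\bP\langle\hat S_t,\hat S_{t'}\rangle=0$ whenever the steps of $t$ and $t'$ differ by at least two.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $v\mapsto b_{t-v}(X_{t-h}+\sqrt2(B_v-B_{t-h}))$ on $[t-h,t]$. Since $b$ solves the heat equation,
\[
\nabla V(X_t)=b_h(X_{t-h})+\sqrt2\int_{t-h}^t\nabla b_{t-v}\bigl(X_{t-h}+\sqrt2(B_v-B_{t-h})\bigr)\,\D B_v+W_t\,.
\]
Here $W_t=\nabla V(X_t)-\nabla V(X_{t-h}+\sqrt2(B_t-B_{t-h}))$, so $|W_t|\le(\int_{t-h}^t|\nabla V(X_v)|\,\D v)^s$.

Let $t$ be in step $k$, and let $I_k=[(k-1)h,(k+1)h]$. Subtract the same formula at time $kh$, and apply the first identity in~\eqref{eq:lz} to each coordinate of $b_h(X_{t-h})-b_h(X_{kh-h})$. This gives
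\[
e_t=\int_{I_k}\Phi_{t,v}\,\D B_v+\int_{-I_k}\hat\Phi_{t,v}\,\D\hat B_v+W_t-W_{kh}\,.
\]
The integrands are adapted to the forward and backward filtrations, respectively. By~\eqref{eq:smooth}, each satisfies the pathwise bounds $\int\|\cdot\|_\HS^2\,\D v\lesssim(hd)^s$ and $\int\|\cdot\|_\op^2\,\D v\lesssim h^s$.

By Girsanov's theorem in its entropy form~\cite{Leo12}, $\D B=\D B^\bP+\psi\,\D v$, where $B^\bP$ is a $\bP$-Brownian motion and $\E_\bP\int|\psi|^2\le2H$. Time reversal preserves $H$, so likewise $\D\hat B=\D\hat B^\bP+\hat\psi\,\D v$ with $\E_\bP\int|\hat\psi|^2\le2H$. Let $S_t$ and $\hat S_t$ be the integrals against $B^\bP$ and $\hat B^\bP$. It\^o's isometry gives their stated properties.

The remainder $D_t$ consists of the two drift integrals and $W_t-W_{kh}$. By Cauchy--Schwarz and~\eqref{eq:young},
\[
|D_t|^2\lesssim h^s\int_{I_k}(|\psi_v|^2+|\hat\psi_{-v}|^2)\,\D v+\eta^{2s}+\eta^{2s-2}h\int_{I_k}|\nabla V(X_v)|^2\,\D v\,.
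\]
Integrating and using Lemma~\ref{lem:grad}, we get
\[
\E_\bP\int_0^T|D_t|^2\,\D t\lesssim h^{1+s}H+T\eta^{2s}+\eta^{2s-2}h^2(H+G^2T)\,.
\]
The claim follows because $h\le1\le G$ and $\eta=hG$.
\end{proof}

\subsubsection{Repaying the errors gradually}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Let $\bar e_k$ be the average of $e_t$ over step $k$. Put $n=\lceil\eta^{1-s}/h\rceil$. Since $\eta^{1-s}\ge h$, we have $\eta^{1-s}\le nh\le2\eta^{1-s}$. For $0\le j,k\le N-1$, define
\[
A_{jk}=\frac{\mathbf 1\{k<j\le k+n_k\}}{n_k}\,,\qquad n_k=\min\{n,N-1-k\}\,,
\]
with the last column equal to zero. Every other column sums to one.

Entrywise, $A$ is at most the sum of a moving average of length $n$ and the matrix $\mathbf 1\{j>k\}/(N-1-k)$. The former has norm at most $1$, and the latter has norm at most $2$ by Hardy's inequality. Thus
\begin{equation}\label{eq:A}
\|A\|_\op\le3\,,\qquad\|A\|_\HS^2=\sum_{k\le N-2}\frac1{n_k}\le\frac Nn+\ln(eN)\,.
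\end{equation}

\emph{The coupling.} For $0\le j\le N$, put
\[
Z_j=h\sum_{k<j}\Bigl(\sum_{i\ge j}A_{ik}\Bigr)\bar e_k\,,\qquad x_j=X_{jh}+Z_j\,.
\]
Then $Z_0=Z_N=0$ and $Z_{j+1}-Z_j=h\mathbf 1\{j<N-1\}\bar e_j-h(A\bar e)_j$. For $t$ in step $j$, define the adapted process
\[
u_t=\nabla V(X_{jh})-\nabla V(x_j)+(A\bar e)_j+\mathbf 1\{j=N-1\}\,e_t\,.
\]
Substituting into~\eqref{eq:langevin} gives
\[
x_{j+1}=x_j-h\nabla V(x_j)+\int_{jh}^{(j+1)h}(\sqrt2\,\D B_t-u_t\,\D t)\,.
\]
Let $M=\exp(\frac1{\sqrt2}\int_0^T\langle u_t,\D B_t\rangle-\frac14\int_0^T|u_t|^2\,\D t)$. Novikov's condition follows from~\eqref{eq:expmom} below. By Girsanov's theorem, under $\rho(X_0)M\bQ$ the sequence $(x_j)$ is LMC started from $\rho\pi$. Since $x_N=X_T$, this is the claimed representation.

\emph{The cost.} For $j<N$ we have $Z_j=nh\,(A'\bar e)_j$, for a matrix with $0\le A'\le A$ entrywise. So $A'$ also obeys the bounds in~\eqref{eq:A}. By~\eqref{eq:young}, $|Z_j|^{2s}\le\eta^{2s}+4|(A'\bar e)_j|^2$. Hence
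\begin{equation}\label{eq:u}
\int_0^T|u_t|^2\,\D t\lesssim T\eta^{2s}+h\sum_j\bigl(|(A\bar e)_j|^2+|(A'\bar e)_j|^2\bigr)+\int_{T-h}^T|e_t|^2\,\D t\,.
\end{equation}
Let $K$ be $A$ or $A'$, and insert the decomposition of Lemma~\ref{lem:decomp}. For $S$ and $\hat S$, split the steps into even and odd ones and use orthogonality. For $D$, use the operator norm. Since $h(hd)^s=\eta^{1+s}$, we obtain
\[
h\,\E_\bP\sum_j|(K\bar e)_j|^2\lesssim\|K\|_\HS^2\,\eta^{1+s}+\|K\|_\op^2\,(T\eta^{2s}+h^{2s}H)\,.
\]
By the same lemma, the last term of~\eqref{eq:u} has expectation $\lesssim\eta^{1+s}+T\eta^{2s}+h^{2s}H$. Also $\eta^{1+s}N/n\le T\eta^{2s}$. Writing $\mathcal E=T\eta^{2s}+\eta^{1+s}\ln(eN)$, we conclude that
\[
\E_\bP\int_0^T|u_t|^2\,\D t\le C_s\,(\mathcal E+h^{2s}H)\,.
\]

Choose $c_s$ so that $C_sm^2h^{2s}\le1$. Let $\Xi=m^2\int_0^T|u_t|^2\,\D t$, and take $\bP\propto e^{\Xi\wedge\lambda}\bQ$ for $\lambda>0$. Then $\ln\E_\bQ e^{\Xi\wedge\lambda}=\E_\bP[\Xi\wedge\lambda]-H\le C_sm^2\mathcal E$. Letting $\lambda\to\infty$ gives
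\begin{equation}\label{eq:expmom}
\ln\E_\bQ e^{\Xi}\le C_sm^2\mathcal E\,.
\end{equation}
Finally, $M^m$ is at most the geometric mean of $e^\Xi$ and the stochastic exponential $\exp(\sqrt2m\int\langle u,\D B\rangle-\Xi)$. Cauchy--Schwarz gives $\E_\bQ M^m\le(\E_\bQ e^\Xi)^{1/2}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that one stage halves the divergence while lowering its order only slightly.

\begin{lemma}\label{lem:stage}
Let $m\ge16$ and $2\le q_1<q_0\le2q$, with $1/q_1=1/q_0+1/m$. In the setting of Theorem~\ref{thm:disc}, assume~\eqref{eq:lo} and
\[
\Ren_{q_0}(\mu_0\mm\pi)\le R\,,\qquad T\ge800\,q\kappa\max\{1,R\}^\theta\,,\qquad\ln\|M\|_{L^m(\bQ)}\le R/8\,.
\]
Then $\Ren_{q_1}(\mu_N\mm\pi)\le R/2$.
\end{lemma}

\begin{proof}
Write $\mu_0=\rho\pi$. Put $m'=m/(m-1)$, $\tilde q=q_0/m'$, and $\tilde\rho=\rho^{m'}/\E_\pi\rho^{m'}$. Then
\begin{equation}\label{eq:orders}
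(1-1/\tilde q)/m'=1-1/q_1\ge1/2\,,
\end{equation}
so $2\le\tilde q\le2q$. Theorem~\ref{thm:disc}, the conditional H\"older inequality and reversibility give
\[
\frac{\D\mu_N}{\D\pi}(x)=\E_\bQ[\rho(X_0)M\mid X_T=x]\le(P_T\rho^{m'})(x)^{1/m'}\,\E_\bQ[M^m\mid X_T=x]^{1/m}\,.
\]
By H\"older's inequality again, $\|\D\mu_N/\D\pi\|_{q_1}\le\|P_T\tilde\rho\|_{\tilde q}^{1/m'}\,\|\rho\|_{m'}\,\|M\|_{L^m(\bQ)}$. Note that $\ln\|\rho\|_{m'}=\Ren_{m'}(\mu_0\mm\pi)/m\le R/16$. Taking logarithms and using~\eqref{eq:orders}, we get
\[
\Ren_{q_1}(\mu_N\mm\pi)\le\Ren_{\tilde q}((\tilde\rho\pi)P_T\mm\pi)+R/8+R/4\,.
\]
Since $\|\tilde\rho\|_{\tilde q}^{1/m'}\le\|\rho\|_{q_0}\le e^R$, equation~\eqref{eq:orders} also gives $\Ren_{\tilde q}(\tilde\rho\pi\mm\pi)\le2R$. By~\eqref{eq:decay}, the first term on the right is at most $2Re^{-800/272}\le R/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
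Let $J=\lceil\log_2(2R_0/\eps)\rceil$, $m=8qJ$, $\ell_*=\ln(e+dq\kappa R_0/\eps)$ and $R_j=2^{-j}R_0$. For $j=0,\dots,J-1$, stage $j$ takes $N_j=\lceil T_j/h^{(j)}\rceil$ steps of size $h^{(j)}$, where
\begin{equation}\label{eq:schedule}
T_j=800\,q\kappa\max\{1,R_j\}^\theta\,,\qquad
h^{(j)}=c\,\min\Bigl\{m^{-1/s},\ \frac1G\Bigl(\frac{R_j}{m\ell_*T_j}\Bigr)^{1/(2s)}\Bigr\}\,.
\end{equation}
Here $c\le c_s$ depends only on $s$. (For general $L$, multiply the steps by $L^{-2/(1+s)}$.) The steps are non-increasing because $\theta\le1$.

By Lemma~\ref{lem:grad}, $T_j\ge14\kappa\ge d/G^2\ge G^{1-s}\ge1$. Hence $N_jh^{(j)}\le2T_j$, and $\eta=h^{(j)}G$ satisfies $\eta^{1+s}\le T_j\eta^{2s}$. Also $\ln(eN_j)\lesssim\ell_*\ln(e/c)$. In stage $j$, Theorem~\ref{thm:disc} therefore gives
\[
\ln\|M\|_{L^m(\bQ)}\lesssim mT_j\eta^{2s}\ell_*\ln(e/c)\le c^{2s}\ln(e/c)\,R_j\,.
\]
So $\ln\|M\|_{L^m(\bQ)}\le R_j/8$ if $c$ is small enough.

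Define $q_j$ by $1/q_j=1/(2q-1)+j/m$. Then $1/q_J\le\frac2{3q}+\frac1{8q}\le\frac1q$. By Lemma~\ref{lem:stage} and induction, the divergence of order $q_j$ after $j$ stages is at most $R_j$. In particular, $\Ren_q(\mu_N\mm\pi)\le R_J\le\eps$.

It remains to count iterations. We have
\[
N_j\lesssim m^{1/s}T_j+G\,(m\ell_*)^{\frac1{2s}}\,(q\kappa)^{1+\frac1{2s}}\,\max\{1,R_j\}^{\theta(1+\frac1{2s})}R_j^{-\frac1{2s}}\,.
\]
For $R_j\in[\eps/2,R_0]$, the product of the last two factors is $\lesssim R_0^{\theta-(1-\theta)/(2s)}+\eps^{-1/(2s)}$. Summing over $j$ proves the first bound.

For the second bound, use the smallest step $h^{(J-1)}$ in every stage. The error estimates still hold, and $N\le2JT_0/h^{(J-1)}$, which is of the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $\bk=c_1\kappa$ and $R=c_1R_0$. We choose the universal constant $c_1$ small, and then $C$ large in terms of $c_1$. The implicit constants below depend on neither. It therefore suffices to build pairs with $L\le3$, $\CLOI\lesssim\bk$ and $\Ren_\infty(\mu_0\mm\pi)\lesssim R$. We may assume that $\bk\ge2$, and that $d$, $R/\ell$, $d/R$ and $d/(\bk\ell^2)$ are all large.

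\subsubsection{Radial targets}

Write $y=|x|^2/d$ and $Y_k=|x_k|^2/d$. Given a continuous, piecewise linear $\varphi$, define $V$ by
\[
V(0)=0\,,\qquad\nabla V(x)=g(y)\,x\,,\qquad g(y)=\varphi(y)/y\,.
\]
The Hessian has eigenvalues $g$ and $2\varphi'-g$ almost everywhere. In both constructions these lie in $[-3,3]$, so $L\le3$. Under $\pi$, the radius $r=|x|$ has density $\sfp\propto e^{-U}$, where
\begin{equation}\label{eq:U}
U'(r)=\frac{d\,\varphi(r^2/d)-d+1}r\,.
\end{equation}
Let $\sF$ be its distribution function and $\sS=1-\sF$. A subscript $\gamma$ denotes the same objects for the standard Gaussian measure $\gamma$, for which $\varphi(y)=y$.

Let $\tau=\sF^{-1}\circ\sF_\gamma$. The map $\sT(x)=\tau(|x|)\,x/|x|$ pushes $\gamma$ forward to $\pi$. Since $\tau(0)=0$,
\begin{equation}\label{eq:tau}
\|\nabla\sT(x)\|_\op\le\sup_{\varrho\le|x|}\tau'(\varrho)\,,\qquad\tau'(\varrho)=\frac{\sfp_\gamma(\varrho)}{\sfp(\tau(\varrho))}\,.
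\end{equation}

\subsubsection{The first pair}

Define
\[
\sigma=\sqrt{\frac{R^{1-\theta}}{\bk}}\,,\quad a=\sqrt{\frac Rd}\,,\quad\beta=\frac\sigma{\sqrt d}\,,\quad w=4\beta+\frac{8\ell}{\beta d}\,,\quad y_-=1+2a\,,\quad y_+=y_-+w\,.
\]
Since $\bk^{-1/2}\le\sigma\le\sqrt R$, we have $\beta\le a$, and $\beta d/\ell$ is large. So we may assume $y_+\le5/4$, and hence $\beta\le1/16$.

Let $\varphi$ interpolate linearly between the points
\[
(0,0)\,,\qquad(1+a,\,1+a)\,,\qquad(y_-,\,1+\beta)\,,\qquad(y_+,\,1+\beta)\,.
\]
For $y\ge y_+$, let $\varphi(y)=y/\varsigma^2$, where $\varsigma^2=y_+/(1+\beta)\ge y_-+w/2$. Then $g$ is non-increasing, from $1$ to $\varsigma^{-2}$. Take $\mu_0=\mathcal N(0,\varsigma^2I_d)$.

\begin{lemma}\label{lem:instance}
This pair satisfies $\pi\{y\ge y_-\}\le e^{-R/20}$, $\Ren_\infty(\mu_0\mm\pi)\lesssim R$, and $\CLOI\lesssim\bk$.
\end{lemma}

\begin{proof}
\emph{Tails.} Let $r_a=\sqrt{d(1+a)}$, $r_+=\sqrt{dy_+}$ and $z=\max\{r-r_+,0\}$. By~\eqref{eq:U}, $U'\gtrsim\sigma$ on $[r_a,r_+]$, with $U'\asymp\sigma$ where $y\in[y_-,y_+]$. Beyond $r_+$ we have $U''\asymp1$. The increase of $U$ over $y\in[1,y_-]$ is $\lesssim a^2d=R$. Over $y\in[y_-,y_+]$ it is $\lesssim\beta dw=4\sigma^2+8\ell\lesssim R$. Hence
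\begin{equation}\label{eq:slopes}
U'(r)\gtrsim\sigma+z\quad(r\ge r_a)\,,\qquad U(r)-U(\sqrt d)\lesssim R+z^2\quad(r\ge\sqrt d)\,.
\end{equation}
On $[0,r_a]$ we have $\sfp=\sfp_\gamma/Z$, where $Z\ge1$ because $V\le|\cdot|^2/2$. Since $r_a-\sqrt d\ge\sqrt R/3$, Lemma~\ref{lem:chi} and~\eqref{eq:slopes} give $\sS(r_a)\lesssim\sfp_\gamma(r_a)/\sigma\lesssim\sqrt{\bk}\,e^{-R/18}$. Thus
\[
\sS(r_a)\le\zeta\coloneqq e^{-R/20}\,,\qquad Z\le1/\sF(r_a)\le1+2\zeta\,.
\]
This proves the first claim. Next, $\sfp$ decreases on $[\sqrt d,\infty)$ and $\sfp(\sqrt d)\asymp1$. So $\sS(r)\ge\sfp(r+1)$, and~\eqref{eq:slopes} gives
\begin{equation}\label{eq:tail}
\ln(1/\sS(r))\lesssim R+z^2\qquad(r\ge\sqrt d)\,.
\end{equation}

\emph{Initialization.} The ratio $\D\mu_0/\D\pi$ is non-decreasing in $r$ and constant for $r\ge r_+$. It is therefore at most $1/\sS(r_+)$, and~\eqref{eq:tail} gives the second claim.

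\emph{The functional inequality.} Let $r=\tau(\varrho)$. Suppose first that $\sS(r)\ge4\zeta$. Then $r\le r_a$, so $\sF_\gamma(r)=Zv$ with $v=\sF(r)=\sF_\gamma(\varrho)$. In particular $r\ge\varrho$. By log-concavity, $\sfp_\gamma/\sS_\gamma$ is increasing. Hence
\[
\tau'(\varrho)=Z\,\frac{\sfp_\gamma(\varrho)}{\sfp_\gamma(r)}\le Z\,\frac{1-v}{1-Zv}\le2Z\le4\,.
\]
Suppose now that $\sS(r)<4\zeta$. Either $r\ge r_a$, or $\sS_\gamma(r)\le\sS(r)<4\zeta$. In the latter case Lemma~\ref{lem:chi} gives $r-\sqrt d\gtrsim\sqrt R$, so $U'\gtrsim\sqrt R\ge\sigma$ on $[r,r_a]$. In both cases $\inf_{[r,\infty)}U'\gtrsim\sigma+z$, which implies $\sfp(r)\gtrsim(\sigma+z)\,\sS(r)$. Since $\sS_\gamma(\varrho)=\sS(r)$, Lemma~\ref{lem:chi} and~\eqref{eq:tail} give $\sfp_\gamma(\varrho)\lesssim\sS(r)\sqrt{R+z^2}$. Therefore
\[
\tau'(\varrho)^2\lesssim\frac{R+z^2}{\sigma^2+z^2}\le\frac R{\sigma^2}=\bk R^\theta\,.
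\]
By~\eqref{eq:tau}, Lemma~\ref{lem:transport} applies with $A\asymp\bk R^\theta$ and $e^{-R'}=4\zeta$. With $\delta=2-p$, the resulting coefficient is
\[
\lesssim\delta+\bk R^\theta\min\{\delta,1/R\}\le2\bk\,\delta^{1-\theta}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Fix an adaptive rule. We may assume $N\le e^{3\ell}$, since every lower bound in the theorem is smaller than this. Let $\bP$ be the joint law of the auxiliary randomness and $x_0,\dots,x_N$. Define $\widetilde\bP$ using the same rule, with two changes:
\begin{itemize}
\item Condition $x_0$ on $Y_0\ge\varsigma^2$. This event has probability at least $1/4$.
\item Whenever $Y_k\ge y_-$ and $h_k\le9\beta$, add $4\beta h_k\sqrt d\,x_k/|x_k|$ to the update.
\end{itemize}
The chain rule for relative entropy gives
\begin{equation}\label{eq:klcost}
\KL(\widetilde\bP\mm\bP)\le\ln4+4\sigma^2\,\widetilde\E\sum_{k<N}\min\{h_k,9\beta\}\,.
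\end{equation}

We show that the modified chain is likely to stay in $\{y\ge y_-\}$. Condition on the past $\mathcal F_k$, and suppose $Y_k\ge y_-$. Write $h=h_k$ and $\bar y=\min\{Y_k,y_+\}\in[1,5/4]$, so that $g(Y_k)=(1+\beta)/\bar y\le1$. Let $v$ be the conditional mean of $x_{k+1}$. Then
\[
|v|^2/d\ge\bar y\,\bigl(1-h(1+\beta')/\bar y\bigr)^2\,,\qquad
\beta'=\begin{cases}\beta\,,&h>9\beta\,,\\-3\beta\,,&h\le9\beta\,.\end{cases}
\]
In the first case, this follows from $Y_k\ge\bar y$. In the second, $hg<1$ and
\[
|v|/\sqrt d=(1-hg)\sqrt{Y_k}+4\beta h\ge\sqrt{\bar y}\,(1-hg+4\beta h/\bar y)\,.
\]
In both cases, expanding the square yields
\[
|v|^2/d+2h\ge\bar y-2\beta'h+(1+\beta')^2h^2/\bar y\ge\bar y+5\beta h\ge(1+4\beta h)\,\bar y\,.
\]
A Gaussian integral and the inequality $\ln(1+t)\ge t/(1+t)$ now give
\begin{align*}
\widetilde\E[e^{-\beta dY_{k+1}}\mid\mathcal F_k]
&=(1+4\beta h)^{-d/2}\exp\Bigl(-\frac{\beta|v|^2}{1+4\beta h}\Bigr)
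\le\exp\Bigl(-\beta\,\frac{|v|^2+2hd}{1+4\beta h}\Bigr)\\
&\le e^{-\beta d\bar y}\le e^{-\beta dY_k}+e^{-\beta dy_+}\,.
\end{align*}
Let $\nu=\min\{k:Y_k<y_-\}$. Since $Y_0$ and $y_+$ are at least $y_-+w/2$, summation gives
\[
\widetilde\E\,e^{-\beta dY_{N\wedge\nu}}\le(N+1)\,e^{-\beta d(y_-+w/2)}\,.
\]
By Markov's inequality, $\widetilde\bP(\nu\le N)\le(N+1)e^{-4\ell}\le1/2$.

Let $E=\{y\ge y_-\}$. We have shown that $\widetilde\bP(x_N\in E)\ge1/2$. Data processing then gives $\frac12\ln(1/\mu_N(E))\le\KL(\widetilde\bP\mm\bP)+\ln2$. By Cauchy--Schwarz, Lemma~\ref{lem:instance} and~\eqref{eq:klcost},
\begin{equation}\label{eq:master}
\Ren_2(\mu_N\mm\pi)\ge\ln\frac{\mu_N(E)^2}{\pi(E)}\ge\frac R{20}-4\ln8-16\sigma^2\,\widetilde\E\sum_{k<N}\min\{h_k,9\beta\}\,.
\end{equation}
The last term is at most $144N\sigma^3/\sqrt d$ in size. So $\Ren_2(\mu_N\mm\pi)\ge R/40>1$ whenever $N$ is at most a small universal multiple of $R\sqrt d/\sigma^3=\bk^{3/2}\sqrt d\,R^{3/\alpha-2}$.
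\end{proof}

\subsubsection{The second pair}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts 2 and 3]
Let $\varphi_0(y)=1+(y-1)/\bk$ and $\varphi(y)=\min\{2y,\varphi_0(y)\}$. The two branches meet in $[1/3,1/2]$. Put $n=d/\bk$.

By~\eqref{eq:U}, the choice $\varphi_0$ would give $y$ the Gamma law $\chi_n^2/n$. This law has mean $1$, variance $2/n$, and mass at most $e^{-n/16}$ below $1/2$. Up to normalization, the law of $y$ under $\pi$ is this Gamma law times a weight in $(0,1]$ that equals $1$ on $[1/2,\infty)$. Hence
\begin{equation}\label{eq:moments}
\E_\pi y\le1+2e^{-n/16}\,,\qquad\operatorname{var}_\pi y\le4/n\,.
\end{equation}
Let $\delta_0=8/\sqrt n\le1/2$, and let $\mu_0$ be $\pi$ conditioned on $y\ge1+\delta_0$. By the central limit theorem for the Gamma law, $\Ren_\infty(\mu_0\mm\pi)\lesssim1$.

\emph{The functional inequality.} We show that $\tau'\lesssim\sqrt{\bk}$. Then Lemma~\ref{lem:transport} with $R'=0$ gives $\CLOI\lesssim\bk$ for every $\alpha$.

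Let $r=\tau(\varrho)$ and $v=\min\{\sF(r),\sS(r)\}$. By~\eqref{eq:U}, $U''\ge1/\bk$. The Gaussian isoperimetric comparison for strongly log-concave measures~\cite{BL96} therefore gives $\sfp(r)\gtrsim v\sqrt{\ln(1/v)/\bk}$. With Lemma~\ref{lem:chi}, this proves the bound for $\varrho\ge\sqrt d/16$.

Now let $\varrho<\sqrt d/16$. A Chernoff bound gives $\sF_\gamma(\varrho)\le(\varrho\sqrt{e/d})^d$. Also $\sF(t)\ge\frac12(t/(2\sqrt d))^d$ for $t\le2\sqrt d$, because $\pi$ has a radially decreasing density and $\pi\{y\le4\}\ge1/2$. Thus $r\le8\varrho\le\sqrt d/2$. Convexity of $U$ gives $\sfp(r)/\sF(r)\ge-U'(r)\ge d/(4r)$, while $\sfp_\gamma(\varrho)/\sF_\gamma(\varrho)\le d/\varrho$. Hence $\tau'(\varrho)\le32$.

\emph{The second moment of the iterates.} Suppose $\Ren_2(\mu_N\mm\pi)\le\eps$, so that $\chi^2(\mu_N\mm\pi)\le2\eps$. Cauchy--Schwarz and~\eqref{eq:moments} give
\begin{equation}\label{eq:need}
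\E Y_N-1\le2e^{-n/16}+\sqrt{8\eps/n}\le4\sqrt{\eps/n}\,.
\end{equation}
Suppose next that $\E Y_k-1\ge\delta$ for some $\delta\in(0,1/2]$, and write $h=h_k$. If $h\ge1$, the noise alone gives $\E Y_{k+1}-1\ge1\ge\delta$. If $h\le1$, we use $\varphi^2/y\ge2\varphi-y$ and then $\varphi\le\varphi_0$. With $y=Y_k$, this gives
\[
\E[Y_{k+1}\mid x_k]-1=y-1-2h(\varphi-1)+\frac{h^2\varphi^2}y\ge(1-h)\Bigl(1+h-\frac{2h}\bk\Bigr)(y-1)+h^2\,.
\]
The coefficient of $y-1$ is non-negative and at least $1-2h/\bk-h^2$. Hence
\begin{equation}\label{eq:rec}
\E Y_{k+1}-1\ge\delta-\frac{2h\delta}\bk+\frac{h^2}2\ge\delta-\frac{2\delta^2}{\bk^2}\,.
\end{equation}
By induction, $\E Y_k-1\ge\delta_k$, where $\delta_{k+1}=\delta_k-2\delta_k^2/\bk^2$. This sequence is positive and satisfies $1/\delta_{k+1}\le1/\delta_k+4/\bk^2$. So~\eqref{eq:need} forces $\frac14\sqrt{n/\eps}\le\frac18\sqrt n+4N/\bk^2$. It follows that $N\ge\bk^{3/2}\sqrt{d/\eps}/32$, which is part 2.

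For a constant step $h$, the same induction, using the first inequality in~\eqref{eq:rec}, gives $\E Y_k-1\ge\min\{\delta_0,h\bk/4\}$ for all $k$. Then~\eqref{eq:need} forces $h\le16\sqrt{\eps/(\bk d)}$. For the first pair, either $N>e^{3\ell}$, or~\eqref{eq:master} forces $Nh\gtrsim R/\sigma^2=\bk R^\theta$. In both cases part 3 follows.
\end{proof}

\section{Conclusion}

Under an LOI and a Lipschitz gradient, the burn-in term in the complexity of LMC is $\kappa^{3/2}\sqrt d\,R_0^{3/\alpha-2}$, up to logarithms and in the range of Theorem~\ref{thm:lower}. No choice of step sizes reduces it. Several questions remain.
\begin{itemize}
\item We do not claim that Theorem~\ref{thm:main} is sharp for $s<1$, for $\kappa$ or $R_0$ larger than $d$, or in its dependence on $q$.
\item The burn-in lower bound uses a rare event and a non-log-concave target. Does the threshold $3/2$ persist in total variation, or for log-concave targets?
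\end{itemize}

\appendix
\section{Additional technical lemmas}

\begin{lemma}\label{lem:smooth}
Under~\eqref{eq:holder} with $L=1$, the bounds~\eqref{eq:smooth} hold.
\end{lemma}

\begin{proof}
Let $\Gamma=\nabla V(x+\sqrt{2t}\,\xi)-\nabla V(x)$. Then $\E|\Gamma|^2\le(2td)^s$, which gives the first bound. Differentiating the Gaussian kernel gives $\nabla b_t(x)=(2t)^{-1/2}\,\E[\Gamma\xi^{\mathsf T}]$. The coordinates of $\xi$ are orthonormal, so Bessel's inequality gives the second bound. For a unit vector $v$, let $\xi^\perp=\xi-\langle\xi,v\rangle v$, which is independent of $\langle\xi,v\rangle$. Then
\[
\nabla b_t(x)\,v=(2t)^{-1/2}\,\E\bigl[\{\nabla V(x+\sqrt{2t}\,\xi)-\nabla V(x+\sqrt{2t}\,\xi^\perp)\}\,\langle\xi,v\rangle\bigr]\,.
\]
Its norm is at most $(2t)^{(s-1)/2}\,\E|\langle\xi,v\rangle|^{1+s}\le(2t)^{(s-1)/2}$.
\end{proof}

The next lemma adapts Beckner's hypercontractive argument~\cite{Bec89}. The gain on small sets is the one behind Talagrand's $L^1$--$L^2$ inequality; see~\cite{CL12}.

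\begin{lemma}\label{lem:transport}
Let $\pi=\sT_\#\gamma$, where $\sT$ is $\sqrt A$-Lipschitz. Suppose that $\|\nabla\sT\|_\op\le4$ outside a set of $\gamma$-measure at most $e^{-R'}$, where $R'\ge0$. Then, for $p\in(1,2)$ and $\delta=2-p$,
\[
\|f\|_2^2-\|f\|_p^2\le\bigl(32\delta+2A\min\{\delta,2/R'\}\bigr)\,\E_\pi|\nabla f|^2\,.
\]
\end{lemma}

\begin{proof}
Let $F=f\circ\sT$, and let $(O_t)$ be the Ornstein--Uhlenbeck semigroup. We use $\nabla O_tF=e^{-t}O_t\nabla F$, and Nelson's theorem that $O_t$ is a contraction from $L^{1+e^{-2t}}(\gamma)$ to $L^2(\gamma)$~\cite{BGL14}. With $e^{-2t_p}=p-1$, these give
\[
\|f\|_2^2-\|f\|_p^2\le\|F\|_{L^2(\gamma)}^2-\|O_{t_p}F\|_{L^2(\gamma)}^2
=\int_0^{t_p}2e^{-2t}\,\|O_t\nabla F\|_{L^2(\gamma)}^2\,\D t
\le\int_p^2\|\nabla F\|_{L^v(\gamma)}^2\,\D v\,.
\]
Splitting off the exceptional set and applying H\"older's inequality, we get
\[
\|\nabla F\|_{L^v(\gamma)}\le\bigl(4+\sqrt A\,e^{-R'(1/v-1/2)}\bigr)\,\|\nabla f\|_2\,.
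\]
Since $1/v-1/2\ge(2-v)/4$, the square of the prefactor is at most $32+2Ae^{-R'(2-v)/2}$. Integrate over $v$.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $d$ be large and $u=r-\sqrt d$. Then $\sfp_\gamma(\sqrt d)\asymp1$. For $u\ge0$,
\[
u\le U_\gamma'(r)\le2u+1\,,\qquad\sfp_\gamma(r)\lesssim e^{-u^2/2}\,,\qquad\ln(1/\sS_\gamma(r))\lesssim1+u^2\,.
\]
For $r\ge\sqrt d/16$ and $v=\min\{\sF_\gamma(r),\sS_\gamma(r)\}$, we have $\sfp_\gamma(r)\lesssim v\sqrt{\ln(1/v)}$.
\end{lemma}

\begin{proof}
The first claim is Stirling's formula. The bounds on $U_\gamma'$ follow from $U_\gamma'(r)=u\,(1+\sqrt d/r)+1/r$. Integrating them, and using $\sS_\gamma(r)\ge\sfp_\gamma(r+1)$, gives the next two bounds.

For $r\ge\sqrt d/16$, the same formula shows that $|U_\gamma'|\lesssim1+|u|$ on $[r-1,r+1]$. Hence $v\gtrsim\sfp_\gamma(r)/(1+|u|)$. Gaussian concentration of the norm gives $1+|u|\lesssim\sqrt{\ln(1/v)}$, which proves the last claim.
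\end{proof}

\end{document}
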